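# THE MINIMAX RATE OF SOCIAL NETWORK ENHANCED MATRIX COMPLETION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Recommender platforms observe few ratings per user, but often know who is connected to whom. Wang, Shen, and Jiang modeled the two sources jointly, using a random dot product graph whose latent positions explain part of the rating matrix, and bounded the error of their MCNet estimator. We determine the minimax rate in this model, up to constants, when the noise is not small relative to the ratings. The result covers sparse and dense networks, all sampling rates and aspect ratios, growing latent dimension, and general singular value profiles. It contains no logarithmic factors. The upper bound comes from a convex program that needs no model for the observation probabilities, no incoherence of the embedding, and only four moments of the noise. Under the original conditions, it removes the $n^{-1/2}$ embedding term of the MCNet bound, where $n$ is the number of users. It also gives consistency when the unexplained component is not negligible.

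*Key words and phrases:* Barrier method, matrix completion, minimax rate, oracle inequality, random dot product graph, social network.

## 1. Introduction

A platform with $n$ users and $m$ products must predict ratings from a small observed fraction of them. The task is hardest when a typical user has rated very few products. Friendships may then carry more information about a user than that user's own ratings do, and it is natural to ask how much more.

Without side information, nuclear norm penalization is nearly optimal for noisy matrix completion (Koltchinskii, Lounici, and Tsybakov (2011); Negahban and Wainwright (2012); Klopp (2014)). Liu and Weng (2024) removed the logarithmic factor from several such bounds. The error per entry at rank $r$ and sampling rate $\theta$ is of order $r(n+m)/(nm\theta)$, so consistency requires many ratings per user.

Observed covariates can lower this requirement (Chiang, Hsieh, and Dhillon (2015); Mao, Chen, and Wong (2019); Ledent, Alves, and Kloft (2021)). Recently, Yang and Ma (2026) obtained bounds governed by the dimension of given feature subspaces, which may be inexact. Their bounds involve incoherence, a condition number, and a logarithm, and require a minimum signal strength. Agarwal, Choi, and Yuan (2026) allowed nonlinear and partly informative covariates. With missing entries, their Theorem 4.1 charges a strong component explained by user covariates the same rate as ordinary matrix completion.

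Networks have been used through smoothness penalties (Rao et al. (2015); Yu et al. (2022)) and through block models for discrete ratings (Zhang et al. (2020)). Lee and Xie (2026) combined a network with covariates to estimate latent positions. The work closest to ours is Wang, Shen, and Jiang (2023), hereafter WSJ. They write the mean ratings as $A_0=X\beta_0+B_0$, where $X$ holds the unobserved latent positions of a random dot product graph. Their main result, Theorem 3.2, bounds the squared error per entry of MCNet by

$$
O_p\left[\max\left\{\frac{\delta\log^{2c}n}{n^2\theta_L^2},\ \frac{\delta^2}{n^3},\ \frac{\|\beta_0\|_F^2}{n^{1/2}m},\ \lambda\alpha\|B_0\|_*,\ \lambda(1-\alpha)\|B_0\|_F^2\right\}\right].\tag{1.1}
$$

Here $\delta$ is the largest expected degree and $\theta_L$ bounds the observation probabilities from below. The tuning parameters must satisfy, for positive constants $c_Y,a_2$,

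$$
\lambda\alpha\ge \frac{2c_Y\theta_L^{-1}\log^c n+a_2}{\sqrt{nm}}+\frac{2\|B_0\|_2}{nm}.\tag{1.2}
$$

By (1.2), the fourth term of (1.1) exceeds $\|B_0\|_F^2/(nm)$, the error of estimating $B_0$ by zero. Moreover, the conditions of WSJ force $\delta\asymp n$, and no lower bound is given.

This paper makes three contributions. (1) We prove a finite-sample oracle inequality for any network with independent edges. (2) We prove a matching lower bound that accounts for the information in both the ratings and the network. In the simplest case, with fixed latent dimension, $B_0=0$, and a well-conditioned network with degrees of order $\Delta$, the minimax error per entry is

$$
\min\left\{1,\ \frac1{n\theta}+\frac1{m\theta+\Delta}\right\},\tag{1.3}
$$

up to constants. Thus a friendship is worth about as much as a rating. (3) We prove a deletion lemma for random matrices, which lets us dispense with logarithms, incoherence, and lower bounds on the sampling rate.

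Section 2 gives the model and the estimator, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material below.

## 2. Methodology

### 2.1 Notation

The singular values of a matrix $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, continued by zeros. We write $\|A\|_2$, $\|A\|_F$, $\|A\|_*$, and $\|A\|_{\max}$ for the operator, Frobenius, nuclear, and entrywise maximum norms. The matrix $A_J$ equals $A$ on the index set $J$ and is zero elsewhere. For an orthogonal projection $P$, let $P^\perp=I-P$. The letters $C,c$ denote positive absolute constants. For $t>0$, put

$$
\rho_t(A)=\sum_k\min\{\sigma_k^2(A),t\}=\min_L\{t\operatorname{rank}(L)+\|A-L\|_F^2\}.
$$

The second form shows that $\rho_t(A+B)\le2\rho_t(A)+2\rho_t(B)$.

### 2.2 The Model

The adjacency matrix $M$ is symmetric with zero diagonal. Its entries above the diagonal are independent, with $M_{ij}\sim\mathrm{Bernoulli}(\Pi_{ij})$ for a fixed symmetric $n\times n$ matrix $\Pi$. The ratings are $Y=A_0+\epsilon\in\mathbb R^{n\times m}$. We observe $M$, indicators $W_{ij}\in\{0,1\}$, and those $Y_{ij}$ for which $W_{ij}=1$.

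The model of WSJ is

$$
\Pi=XX^{\mathrm T},\qquad A_0=X\beta_0+B_0,\qquad X^{\mathrm T}B_0=0,\tag{2.1}
$$

where $X\in\mathbb R^{n\times d}$ has rank $d$. In this model, $X\beta_0=\Pi\Gamma_0$ with $\Gamma_0=X(X^{\mathrm T}X)^{-1}\beta_0$, and

$$
\sigma_k(\Gamma_0)\le\frac{\sigma_k(X\beta_0)}{\sigma_d(\Pi)},\qquad \|\Gamma_0\|_F^2\le\frac{\|\beta_0\|_F^2}{\sigma_d(\Pi)}.\tag{2.2}
$$

Our upper bound does not require (2.1). Our lower bound holds within it.

### 2.3 Estimation

The estimator uses the upper bounds $\sigma,a,\theta_U,\Delta$ in Conditions (A1)–(A3) below. It does not use $d$, the rank of $B_0$, or the individual observation probabilities. Put $K=\sigma+a$. For an orthogonal projection $P$ of rank $q$, define

$$
R(A)=\lambda_1\|PA\|_*+\lambda_2\|P^\perp A\|_*,
$$

where $\lambda_1=176K\sqrt{\theta_U(m+q)}$ and $\lambda_2=176K\sqrt{\theta_U(m+n)}$. Let $\widehat A_P$ minimize the convex function

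$$
\sum_{i,j}W_{ij}(Y_{ij}-A_{ij})^2+\theta_U\sum_{i,j}(|A_{ij}|-a)_+^2+R(A).\tag{2.3}
$$

The orthogonal split follows Mao, Chen, and Wong (2019) and WSJ. Separate nuclear penalties on orthogonal components appear in Ledent, Alves, and Kloft (2021). We penalize large entries instead of forbidding them, because $PA_0$ and its low-rank approximations need not have entries bounded by $a$.

**Algorithm 1.**

1. Form $\widetilde M$ by deleting all edges at the $\min\{n,\lfloor10n/\Delta\rfloor\}$ vertices of highest degree.
2. Let $\widehat P$ project onto the eigenvectors of $\widetilde M$ whose eigenvalues exceed $2C_0\sqrt\Delta$ in absolute value, with $C_0$ as in Lemma 3.1.
3. Return $\widehat A=\widehat A_{\widehat P}$.

## 3. Main Results

We use the following conditions.

**(A1)** The variables $W_{ij}$ and $\epsilon_{ij}$ are mutually independent and independent of $M$. Also, $E\epsilon_{ij}=0$, $E\epsilon_{ij}^4\le\sigma^4$, and $\|A_0\|_{\max}\le a$, where $\sigma,a>0$.

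**(A2)** For all $i,j$, we have $0<\theta_L\le\Pr(W_{ij}=1)\le\theta_U\le1$.

**(A3)** For all $i,j$, we have $0\le\Pi_{ij}\le\Delta/n$, where $1\le\Delta\le n$.

Throughout, $\kappa=\theta_U/\theta_L$, $v=(\sigma+a)^2/\theta_L$, and $d_*=\#\{k:\sigma_k(\Pi)>\sqrt\Delta\}$. Under (2.1), $d_*\le d$.

**Lemma 3.1.** *There is an absolute constant $C_0\ge1$ such that, under (A3), with probability at least $1-2/n$,*

$$
\operatorname{rank}(\widehat P)\le d_*,\qquad\|\widehat P^\perp\Pi\|_2\le3C_0\sqrt\Delta .
$$

This follows from a theorem of Le, Levina, and Vershynin (2017). It says nothing about the incoherence of $\widehat P$. The next lemma makes that unnecessary.

**Lemma 3.2.** *Let $Z\in\mathbb R^{n\times m}$ have independent, symmetrically distributed entries with $EZ_{ij}^2\le\theta\xi^2$ and $EZ_{ij}^4\le\theta\xi^4$, where $\theta,\xi>0$. Let $P_1,P_2$ be fixed orthogonal projections of ranks $q_1,q_2$. On an enlarged probability space, there are a random set $J\subset\{(i,j):Z_{ij}\ne0\}$ and variables $N_1,N_2\ge0$ such that*

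$$
\|P_lZ_{J^c}\|_2\le22\xi\sqrt{\theta(m+q_l)}+N_l,\qquad EN_l^2\le8\theta\xi^2\qquad(l=1,2),
$$

$$
E\sum_{(i,j)\in J}(\xi^2+Z_{ij}^2)\le192\,\xi^2m .
$$

Reducing the norm of a random matrix by deletion is an established idea (Feige and Ofek (2005); Rebrova and Vershynin (2018)). Here the projections are arbitrary, and only $O(m)$ entries are deleted on average, however large $n$ is. The proof adapts the barrier method of Batson, Spielman, and Srivastava (2012), used for random vectors by Srivastava and Vershynin (2013). Its potential is of the type studied by Allen-Zhu, Liao, and Orecchia (2015).

**Lemma 3.3.** *Assume (A1) and (A2). For every fixed orthogonal projection $P$ of rank $q$ and every fixed $F\in\mathbb R^{n\times m}$,*

$$
\begin{aligned}
E\|\widehat A_P-A_0\|_F^2\le{}&C\kappa\left[vm+\rho_{v(m+q)}\{P(A_0-F)\}+\rho_{v(m+n)}\{P^\perp(A_0-F)\}\right]\\
&+C\sqrt{\kappa v(m+n)}\,\|F\|_* .
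\end{aligned}
$$

Lemma 3.3 also applies to observed covariates, with $P$ the projection onto their span.

For sequences $s,\gamma,b$, define

$$
\Psi_d(s,\gamma,b)=\sum_k\min\{s_k^2,\ v(m+d)+\Delta\gamma_k^2,\ v(m+n)\}+\sum_k\min\{b_k^2,\ v(m+n)\}.
$$

The three quantities in the first minimum are the costs of ignoring a factor, learning it through the network, and learning it from the ratings alone.

**Theorem 3.1.** *Assume (A1)–(A3). Take any deterministic decomposition $A_0=\Pi\Gamma+B$, and let $s,\gamma,b$ be the singular values of $\Pi\Gamma,\Gamma,B$, respectively. Then*

$$
E\|\widehat A-A_0\|_F^2\le C\kappa\{vm+\Psi_{d_*}(s,\gamma,b)\}.
$$

*The bound remains true if the second sum in $\Psi_{d_*}$ is replaced by $\sqrt{v(m+n)/\kappa}\,\|B\|_*$.*

**Corollary 3.1.** *Assume (2.1) and (A1)–(A3) with $\Delta=n$. As in WSJ, let $d$ and $\sigma$ be fixed, $a^2\asymp\log(n+m)$, $\|\beta_0\|_{\max}=O(1)$, and $\sigma_d(\Pi)\gtrsim n$. Put $\nu=\theta_U\theta_L^{-2}\log(n+m)$. Then*

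$$
\frac{\|\widehat A-A_0\|_F^2}{nm}=O_p\left[\frac\nu n+\min\left\{\frac{\nu\operatorname{rank}(B_0)}{n\wedge m},\ \sqrt{\frac{\nu}{n\wedge m}}\,\frac{\|B_0\|_*}{\sqrt{nm}}\right\}\right].
$$

**Remark 1.** We compare this with (1.1), leaving logarithms aside and taking the least favorable value $\theta_U=1$. The first term of (1.1) is retained. The third term, which has order $n^{-1/2}$ when $\beta_0$ has entries of order one, disappears. The fourth term is reduced by a factor of at least $\sqrt{n\wedge m}$. If $\theta_L$ is fixed and $B_0$ has bounded rank and entries of order one, then (1.1) does not tend to zero, whereas our bound is $1/(n\wedge m)$. WSJ also assume estimates of the observation probabilities with error $O_p(n^{-1/2})$, which we do not need.

We next show that Theorem 3.1 is sharp in all three sequences. Let $2\le d\le n/2$ and $1\le\Delta\le n$. Fix nonincreasing nonnegative sequences $s$ and $b$, vanishing after indices $d\wedge m$ and $n\wedge m$, respectively. Fix also $\mu_1,\ldots,\mu_d$ such that $\gamma_k=s_k/\mu_k$ is nonincreasing, and set $\gamma_k=0$ for $k>d$. Assume that

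$$
\sum_k(s_k^2+b_k^2)\le a^2nm,\qquad0<\mu_k\le\frac{\Delta}{64d}.\tag{3.1}
$$

These restrictions reflect the inequalities $\|A_0\|_F^2\le a^2nm$ and $\sigma_d(\Pi)\le\operatorname{tr}(\Pi)/d\le\Delta/d$.

Let $\mathcal P$ consist of all $(X,\beta_0,B_0)$ satisfying (2.1), (A3), $\|A_0\|_{\max}\le a$, $\sigma_d(\Pi)\ge\min_k\mu_k$, and

$$
\sigma_k(X\beta_0)\le s_k,\qquad\sigma_k(\Gamma_0)\le\gamma_k,\qquad\sigma_k(B_0)\le b_k\qquad\text{for all }k.
$$

When the $\mu_k$ are equal, the condition on $\Gamma_0$ follows from the others by (2.2).

**Theorem 3.2.** *Under the independence in (A1), let $\epsilon_{ij}\sim N(0,\sigma^2)$ and $\Pr(W_{ij}=1)=\theta\in(0,1]$, and put $v=(\sigma+a)^2/\theta$. Then*

$$
c\left(\frac{\sigma}{\sigma+a}\right)^2\Psi_d(s,\gamma,b)\le\inf_{\widetilde A}\sup_{\mathcal P}E\|\widetilde A-A_0\|_F^2\le C\,\Psi_d(s,\gamma,b),
$$

*where the infimum is over all estimators. Algorithm 1 attains the upper bound if $\sum_k(s_k^2+b_k^2)>vm$, and the zero matrix attains it otherwise. For estimators that do not use $M$, both bounds hold with $\Psi_d$ replaced by*

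$$
\sum_k\min\{s_k^2,v(m+n)\}+\sum_k\min\{b_k^2,v(m+n)\}.
$$

**Remark 2.** Take $\sigma=a=1$, $d\le m$, $\mu_k=\mu$, and $s_k^2=nm/(2d)$ for $k\le d$. Let $b$ have $r$ nonzero terms, each with square $nm/(2r)$. The minimax error per entry then has order

$$
\min\left\{1,\ \frac{d+r}{n\theta}+\frac r{m\theta}+\frac d{m\theta+d\mu^2/\Delta}\right\}.
$$

For fixed $d$, $r=0$, and $\mu\asymp\Delta$, this is (1.3). In that case consistent estimation is possible exactly when $n\theta\to\infty$ and $m\theta+\Delta\to\infty$. This includes settings in which most users have no ratings and degrees grow arbitrarily slowly. On the other hand, the two rates in Theorem 3.2 agree when $n=O(m)$. The network can improve the order of the risk only when users greatly outnumber products.

## 4. Conclusion

We have identified the minimax rate of matrix completion assisted by a random dot product graph, and shown that a spectral step followed by a convex program attains it.

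The bounds match when $a=O(\sigma)$ and the observation probabilities are comparable. The upper bound holds more generally, but we do not claim that it is sharp when $\kappa$ is large or $\sigma\ll a$. At low noise, the bounds of Yang and Ma (2026) for exact features scale with $\sigma$ alone, under their additional assumptions. An analogous result for networks would be of interest. Our numerical constants are chosen for the proofs, and we have not studied practical tuning.

## Supplementary Material

### S1. Proof of Lemma 3.1

We use Theorem 2.1 of Le, Levina, and Vershynin (2017). For a graph with independent edges, let $D=n\max p_{ij}$. With probability at least $1-1/n$, the following holds. If the weights of edges at any set of at most $10n/D$ vertices are reduced, and the resulting graph $M'$ has maximum degree $D'$, then $\|M'-EM\|_2\le C(\sqrt D+\sqrt{D'})$.

Here $D\le\Delta$, so Step 1 of Algorithm 1 is admissible. If $\widetilde M$ has a degree above $4\Delta$, then some $k=\lfloor10n/\Delta\rfloor+1$ vertices all have degree above $4\Delta$ in $M$. More than $2k\Delta$ edges touch these vertices. For a fixed set of $k$ vertices, the number of such edges is a sum of independent Bernoulli variables with mean at most $k\Delta$. The exponential Markov inequality and a union bound show that this event has probability at most

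$$
2^n\exp\{(e-1)k\Delta-2k\Delta\}\le e^{-2n}\le1/n.
$$

Also, $\|EM-\Pi\|_2\le1$. Hence $\|\widetilde M-\Pi\|_2\le C_0\sqrt\Delta$ with probability at least $1-2/n$, for an absolute $C_0\ge1$. On this event, Weyl's inequality gives $\operatorname{rank}(\widehat P)\le d_*$, and

$$
\|\widehat P^\perp\Pi\|_2\le\|\widehat P^\perp\widetilde M\|_2+\|\widetilde M-\Pi\|_2\le3C_0\sqrt\Delta.\qquad\blacksquare
$$

### S2. Proof of Lemma 3.2

By scaling, take $\xi=1$. A projection of rank zero may be ignored.

*Step 1: A potential.* Consider one projection $UU^{\mathrm T}$, where $U\in\mathbb R^{n\times q}$ has orthonormal columns. Put $\ell=\sqrt{\theta(m+q)}$ and $k=q\wedge m$. For $S\in\mathbb R^{q\times m}$ and $t>\|S\|_2$, let

$$
G_t=\begin{pmatrix}tI_q&-S\\-S^{\mathrm T}&tI_m\end{pmatrix}^{-1}.
$$

Let $\mathcal E$ be the coordinate projection onto the smaller of the two blocks, either one if $q=m$. Then $\operatorname{tr}(\mathcal EG_t)=\sum_{i\le k}t/\{t^2-\sigma_i^2(S)\}$. Define

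$$
\Phi(S)=\min_{t>\|S\|_2}\left\{t+\frac{\ell^2}{k}\operatorname{tr}(\mathcal EG_t)\right\}.
$$

The objective is strictly convex and diverges at both endpoints. We have $\Phi(S)\ge\|S\|_2$ and $\Phi(0)=2\ell$.

Let $t$ be the minimizer, $G=G_t$, and $Q=(\ell^2/k)G\mathcal EG\succeq0$. The first-order condition says that $\operatorname{tr}Q=1$. Thus

$$
\frac k{\ell^2}=\operatorname{tr}(\mathcal EG^2)=\sum_{i\le k}\frac{t^2+\sigma_i^2(S)}{\{t^2-\sigma_i^2(S)\}^2}\ge\frac k{t^2},
$$

so $t\ge\ell$. By Cauchy–Schwarz, $\operatorname{tr}(\mathcal EG)\le\{k\operatorname{tr}(\mathcal EG^2)\}^{1/2}=k/\ell$. The other diagonal block of $G$ has trace $\operatorname{tr}(\mathcal EG)+|q-m|/t$. Therefore

$$
\operatorname{tr}G_{11}\le q/\ell,\qquad\operatorname{tr}G_{22}\le m/\ell.\tag{S.1}
$$

Let $e_j$ be the standard basis of $\mathbb R^m$, and put $u_i=(U_{i\cdot},0)^{\mathrm T}$ and $w_j=(0,e_j^{\mathrm T})^{\mathrm T}$ in $\mathbb R^{q+m}$. Define

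$$
f_{ij}=2u_i^{\mathrm T}Qw_j,\qquad g_{ij}=(u_i^{\mathrm T}Gu_i)(w_j^{\mathrm T}Gw_j),
$$

$$
h_{ij}=4(u_i^{\mathrm T}Qu_i)(w_j^{\mathrm T}Gw_j)+4(w_j^{\mathrm T}Qw_j)(u_i^{\mathrm T}Gu_i).
$$

The sums $\sum_iu_iu_i^{\mathrm T}$ and $\sum_jw_jw_j^{\mathrm T}$ are the two block projections. Using (S.1) and $2\|Q_{12}\|_F^2\le\|Q\|_F^2\le1$, we obtain

$$
\sum_{i,j}f_{ij}^2\le2,\qquad\theta\sum_{i,j}g_{ij}\le m,\qquad\theta\sum_{i,j}h_{ij}\le4\ell.\tag{S.2}
$$

Suppose that $16z^2g_{ij}\le1$, and let $D=z(u_iw_j^{\mathrm T}+w_ju_i^{\mathrm T})$. Then $\|G^{1/2}DG^{1/2}\|_2\le1/2$. Hence $G^{-1}-D\succ0$, so the same $t$ is admissible for $S+zU_{i\cdot}^{\mathrm T}e_j^{\mathrm T}$. Since $(1-x)^{-1}\le1+x+2x^2$ for $|x|\le1/2$,

$$
(G^{-1}-D)^{-1}\preceq G+GDG+2GDGDG.
$$

Moreover, $DGD\preceq2z^2\{(w_j^{\mathrm T}Gw_j)u_iu_i^{\mathrm T}+(u_i^{\mathrm T}Gu_i)w_jw_j^{\mathrm T}\}$. It follows that

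$$
\Phi(S+zU_{i\cdot}^{\mathrm T}e_j^{\mathrm T})\le\Phi(S)+\operatorname{tr}(QD)+2\operatorname{tr}(QDGD)\le\Phi(S)+zf_{ij}+z^2h_{ij}.\tag{S.3}
$$

*Step 2: The deletion rule.* Order the $nm$ positions uniformly at random, independently of $Z$, and reveal the first $T=\lceil nm/2\rceil$ entries in turn. For each projection, maintain a matrix $S$, initially zero, and a budget $y$, initially $\ell$. We suppress the index of the projection.

When $z=Z_{ij}$ is revealed, keep it if

$$
16z^2g_{ij}\le1\quad\text{and}\quad2z^2h_{ij}\le y
$$

hold for both projections at their current states. In that case add $zU_{i\cdot}^{\mathrm T}e_j^{\mathrm T}$ to each $S$. Otherwise put $(i,j)$ in $J$. In either case, replace $y$ by

$$
y+8\ell/T-x,\qquad x=z^2h_{ij}\mathbf 1\{\text{kept}\}.
$$

The budgets stay positive, and zero entries are always kept. Given the past, the next position is uniform on at least $T$ unvisited positions, and its entry has its original distribution.

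*Step 3: The kept entries.* Positivity of the final budget gives $\sum x\le9\ell$. The decision to keep an entry depends on $z$ only through $z^2$. By symmetry, the terms $zf_{ij}\mathbf 1\{\text{kept}\}$ are martingale differences. By (S.2), their sum $N'$ satisfies $EN'^2\le2\theta$. Summing (S.3) shows that the final matrix satisfies

$$
\|S\|_2\le\Phi(S)\le11\ell+|N'|.
$$

*Step 4: The deleted entries.* Put $y'=y+8\ell/T$. We have $x\le y'/2$ and $E(x\mid\text{past})\le4\ell/T$. Therefore

$$
E\left(\frac1{y'-x}\,\Big|\,\text{past}\right)\le\frac1{y'}+\frac{8\ell/T}{y'^2}\le\frac1y.
$$

Thus $E(1/y)\le1/\ell$ at every step. The indicator of deletion is at most the sum, over the two projections, of $z^2(16g_{ij}+2h_{ij}/y)$. By (S.2) and $E(Z_{ij}^2+Z_{ij}^4)\le2\theta$, each step has

$$
E\left[(1+z^2)\mathbf 1\{\text{deleted}\}\right]\le\frac{4(16m+8)}T\le\frac{96m}T.
$$

Finally, run the procedure afresh on the remaining $nm-T\le T$ positions, starting from the end of the ordering and using no information from the first run. The reversed ordering is also uniform, so the same estimates hold, with a martingale sum $N''$. Take the union of the deleted sets and, for each projection, $N=|N'|+|N''|$. Adding the bounds for the two runs proves the lemma. $\blacksquare$

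### S3. Proof of Lemma 3.3

The proof uses symmetrization and contraction, as in Klopp (2014), with negative offset terms as in Liang, Rakhlin, and Sridharan (2015).

*Step 1: The basic inequality.* Write $P_1=P$ and $P_2=P^\perp$. Fix matrices $L_l=P_lL_l$ of ranks $r_l$, and put

$$
A^*=L_1+L_2+F,\qquad D=A^*-A_0,\qquad H=\widehat A_P-A^*.
$$

Comparing (2.3) at $\widehat A_P$ and at zero shows that $E\|H\|_F^2<\infty$. Let $\phi(t)=\min(t^2,4a^2)$ and $\psi(t)=(|t|-2a)_+^2$. Then

$$
\phi(t)+\psi(t)\le t^2\le2\phi(t)+2\psi(t).\tag{S.4}
$$

The following inequalities hold entry by entry:

$$
(\epsilon-H-D)^2-(\epsilon-D)^2\ge H^2/2-2D^2-2\epsilon H,
$$

$$
(|A^*|-a)_+^2\le D^2,\qquad(|\widehat A_P|-a)_+^2\ge\psi(H)/2-D^2.
$$

Set $\chi_{ij}(t)=W_{ij}\{4\epsilon_{ij}t-\phi(t)\}$. Comparing (2.3) at $\widehat A_P$ and $A^*$, and using (S.4), gives

$$
\sum(W_{ij}+\theta_U)\psi(H_{ij})\le\sum\chi_{ij}(H_{ij})+4\sum(W_{ij}+\theta_U)D_{ij}^2+2R(A^*)-2R(A^*+H).\tag{S.5}
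$$

Let $(W',\epsilon')$ be an independent copy of $(W,\epsilon)$, with corresponding functions $\chi'_{ij}$. For $T\in\mathbb R^{n\times m}$, define

$$
\mathcal O(T)=\frac12\sum(W_{ij}+W'_{ij})\psi(T_{ij})+R(T)+\frac{\theta_L}8\|T\|_F^2,
$$

and let

$$
\Xi=\sup_T\left\{\sum(\chi_{ij}-\chi'_{ij})(T_{ij})-\mathcal O(T)\right\}.
$$

Because $H$ is independent of the copy, $E\chi'_{ij}(H_{ij})\le-\theta_LE\phi(H_{ij})$ and $E\{W'_{ij}\psi(H_{ij})\}\le\theta_UE\psi(H_{ij})$. Insert

$$
\sum\chi_{ij}(H_{ij})\le\Xi+\sum\chi'_{ij}(H_{ij})+\mathcal O(H)
$$

into (S.5) and take expectations. By (S.4), $\theta_L\phi(t)+\theta_U\psi(t)/2\ge\theta_Lt^2/4$. Hence

$$
\frac{\theta_L}8E\|H\|_F^2\le E\Xi+8\theta_U\|D\|_F^2+E\{R(H)+2R(A^*)-2R(A^*+H)\}.\tag{S.6}
$$

*Step 2: The supremum.* Exchanging the two copies at one position changes the sign of $\chi_{ij}-\chi'_{ij}$ and preserves $\mathcal O$. We may therefore multiply these differences by independent random signs $\eta_{ij}$. Each difference is Lipschitz with constant

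$$
\zeta_{ij}=4W_{ij}(|\epsilon_{ij}|+a)+4W'_{ij}(|\epsilon'_{ij}|+a).
$$

Conditionally on both copies, apply the contraction inequality with an offset (Meir and Zhang (2003)). It gives

$$
E\Xi\le E\sup_T\{\langle Z,T\rangle-\mathcal O(T)\},\qquad Z_{ij}=\eta_{ij}\zeta_{ij}.
$$

Indeed, averaging over the sign at one position $e$ gives $\frac12\sup_{T,T'}\{g(T_e)-g(T'_e)+G(T)+G(T')\}$, where $g$ is $\zeta_e$-Lipschitz and $G$ collects the other terms. Bound the difference by $\zeta_e|T_e-T'_e|$, remove the absolute value by symmetry in $T,T'$, and repeat at every position.

By Minkowski's inequality, Lemma 3.2 applies to $Z$ with $\theta=\theta_U$ and $\xi=8K$. Our choice of $\lambda_1,\lambda_2$ then yields

$$
\langle Z_{J^c},T\rangle\le R(T)+\sum_lN_l\sqrt m\,\|P_lT\|_F\le R(T)+\frac{\theta_L}8\|T\|_F^2+\frac{2m}{\theta_L}\sum_lN_l^2.
$$

On $J$ we have $W_{ij}+W'_{ij}\ge1$, so

$$
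|Z_{ij}T_{ij}|\le|Z_{ij}|\left\{2a+\sqrt{\psi(T_{ij})}\right\}\le\xi^2+Z_{ij}^2+\tfrac12(W_{ij}+W'_{ij})\psi(T_{ij}).
$$

The offset absorbs every term involving $T$. Therefore

$$
E\Xi\le192\xi^2m+32\kappa\xi^2m\le C\kappa K^2m.\tag{S.7}
$$

*Step 3: The penalty.* Let $L$ have rank $r$, and write $T=T'+T''$, where $T''$ is the part of $T$ orthogonal to both singular spaces of $L$. Then $\operatorname{rank}(T')\le2r$, $\|T'\|_F\le\|T\|_F$, and $\|L+T\|_*\ge\|L\|_*+\|T''\|_*-\|T'\|_*$. Thus

$$
\|T\|_*+2\|L\|_*-2\|L+T\|_*\le3\sqrt{2r}\,\|T\|_F.
$$

Applying this to each pair $(L_l,P_lH)$ bounds the last expression in braces in (S.6) by

$$
\sum_l3\lambda_l\sqrt{2r_l}\,\|P_lH\|_F+4R(F)\le\frac{\theta_L}{16}\|H\|_F^2+\frac{72}{\theta_L}\sum_l\lambda_l^2r_l+8\lambda_2\|F\|_*.
$$

Together with (S.6), (S.7), and $\widehat A_P-A_0=H+D$, this gives

$$
E\|\widehat A_P-A_0\|_F^2\le C\kappa\{vm+r_1v(m+q)+r_2v(m+n)+\|D\|_F^2\}+C\sqrt{\kappa v(m+n)}\,\|F\|_*.
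$$

Since $\|D\|_F^2=\sum_l\|L_l-P_l(A_0-F)\|_F^2$, the result follows by taking each $L_l$ to be the best truncated singular value decomposition of $P_l(A_0-F)$. $\blacksquare$

### S4. Proofs of Theorem 3.1 and Corollary 3.1

Condition on $M$ and apply Lemma 3.3 with $P=\widehat P$. Taking $F=0$ and using the inequality for $\rho_t$ in Section 2.1 produces the second sum in $\Psi_{d_*}$. Taking $F=B$ produces its nuclear norm replacement. In both cases, it remains to bound the expectation of

$$
\rho_{v(m+q)}(\widehat P\Pi\Gamma)+\rho_{v(m+n)}(\widehat P^\perp\Pi\Gamma),\qquad q=\operatorname{rank}(\widehat P).\tag{S.8}
$$

Let $\Sigma$ denote the first sum in $\Psi_{d_*}$. On the event of Lemma 3.1,

$$
q\le d_*,\qquad\sigma_k(\widehat P\Pi\Gamma)\le s_k,\qquad\sigma_k(\widehat P^\perp\Pi\Gamma)\le\min\{s_k,3C_0\sqrt\Delta\,\gamma_k\}.
$$

Hence (S.8) is at most $C\Sigma$. Off that event, it is at most $2\rho_{v(m+n)}(\Pi\Gamma)\le4n\rho_{vm}(\Pi\Gamma)\le4n\Sigma$. The latter case has probability at most $2/n$, which proves the theorem.

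For the corollary, take $\Gamma=\Gamma_0$ and $B=B_0$. By (2.2), $\Delta\|\Gamma_0\|_F^2=O(m)$. Therefore $\Sigma\le dv(m+d)+\Delta\|\Gamma_0\|_F^2=O(vm)$. Now use $\kappa v=O(\nu)$, both forms of the theorem, and Markov's inequality. $\blacksquare$

### S5. Proof of Theorem 3.2

*Step 1: Upper bounds.* If $\sum(s_k^2+b_k^2)>vm$, then $\Psi_d\ge vm$, and Theorem 3.1 applies with $\kappa=1$ and $d_*\le d$. Otherwise, $\Psi_d=\sum(s_k^2+b_k^2)\ge\|A_0\|_F^2$, and the zero estimator suffices. Without $M$, the same argument applies using Lemma 3.3 with $P=0$.

*Step 2: Tools for the lower bounds.* Put $w=\sigma^2/\theta$. For two mean matrices $A,A'$, the Kullback–Leibler divergence between the laws of the observed ratings is $\|A-A'\|_F^2/(2w)$.

We use the following form of Assouad's argument. Consider models indexed by sign vectors $\omega$, with mean matrices $A_\omega=A^\circ+\sum_e\omega_eE_e$, where the $E_e$ are orthogonal. Suppose that models differing in one sign have divergence at most $1/2$, and that at least $15/16$ of the models belong to $\mathcal P$. Then

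$$
\inf_{\widetilde A}\sup_{\mathcal P}E\|\widetilde A-A_0\|_F^2\ge S/4,\qquad S=\sum_e\|E_e\|_F^2.\tag{S.9}
$$

To see this, project the estimator onto the convex hull of the $A_\omega$. The loss does not increase and is now at most $4S$. By Pinsker's inequality, neighboring laws have total variation distance at most $1/2$. Since $(t-1)^2+(t+1)^2\ge2$, the risk averaged over $\omega$ is at least $S/2$. Models outside $\mathcal P$ contribute at most $S/4$ to this average, proving (S.9).

There is an absolute constant $C_1$ such that a uniform $p\times r$ sign matrix $\Omega$, with $r\le p$, satisfies $\|\Omega\|_2\le C_1\sqrt p$ with probability at least $15/16$ (Vershynin (2018), Theorem 4.4.5). Call such a matrix *good*, and put $c_1=\min\{1/(2C_1),1/100\}$.

Finally, given nonnegative $t=(t_1,\ldots,t_r)$ with $r\le\lceil p/2\rceil$, there is $V\in\mathbb R^{p\times r}$ with orthonormal, disjointly supported columns such that

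$$
t_k\|V_{\cdot k}\|_\infty\le\sqrt{2/p}\,\|t\|_2.\tag{S.10}
$$

For $t\ne0$, take normalized indicators of disjoint sets of sizes $1+\lfloor pt_k^2/(2\|t\|_2^2)\rfloor$. These sizes sum to at most $p$. The case $t=0$ is trivial.

*Step 3: Fixed latent positions.* Let $U\in\mathbb R^{n\times p}$ have orthonormal, disjointly supported columns, with $\|U\|_{\max}\le\sqrt{2p/n}$. Let $t$ be either $s$ or $b$. Put

$$
p_+=p\vee m,\qquad p_-=p\wedge m,\qquad r=\lceil p_-/2\rceil,\qquad t'_k=\min\{t_k,\sqrt{wp_+}\}\quad(k\le r).
$$

Choose $V\in\mathbb R^{p_-\times r}$ for $t'$ by (S.10). For a $p_+\times r$ sign matrix $\Omega$, let $T_\Omega$ be $c_1p_+^{-1/2}\Omega\operatorname{diag}(t')V^{\mathrm T}$, transposed if necessary to be $p\times m$. Set $A_\Omega=UT_\Omega$.

By (3.1) and (S.10), $\|A_\Omega\|_{\max}\le2c_1a\le a$. For good $\Omega$, we have $\sigma_k(A_\Omega)\le t_k$. The coefficients $E_e$ of the signs are orthogonal, with

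$$
\|E_e\|_F^2\le c_1^2w,\qquad\sum_e\|E_e\|_F^2=c_1^2\sum_{k\le r}\min\{t_k^2,wp_+\}.
$$

When $X$ is held fixed, neighboring models therefore have divergence at most $2c_1^2\le1/2$.

Choose $d$ disjoint groups of $g=\lfloor n/d\rfloor\ge2$ users, and let the columns of $X$ be their indicators times $\sqrt{\Delta/n}$. Then (A3) holds, and all $d$ nonzero eigenvalues of $\Pi$ equal $\Delta g/n\ge\Delta/(2d)\ge\max_k\mu_k$.

First, let $U$ consist of the normalized group indicators, so that $p=d$. Take $t=s$, $X\beta_0=A_\Omega$, and $B_0=0$. By (2.2), good sign matrices give members of $\mathcal P$. By (S.9) and monotonicity of $s$, the minimax risk is at least

$$
c\sum_k\min\{s_k^2,w(m+d)\}.\tag{S.11}
$$

Second, form $p=d\lfloor g/2\rfloor\ge n/4$ disjoint pairs of users within groups. Let the columns of $U$ have entries $1/\sqrt2$ and $-1/\sqrt2$ on these pairs, so that $X^{\mathrm T}U=0$. Take $t=b$, $\beta_0=0$, and $B_0=A_\Omega$. Since $r\ge(n\wedge m)/8$, the minimax risk is at least

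$$
c\sum_k\min\{b_k^2,w(m+n)\}.\tag{S.12}
$$

*Step 4: Varying latent positions.* Let $r=\lceil(d\wedge m)/2\rceil\le d-1$. For $1\le k<d$, define $h_k\in\mathbb R^n$ by $h_{ik}=\sqrt2\cos\{\pi k(i-1/2)/n\}$. These vectors and $\mathbf 1$ are orthogonal, each with norm $\sqrt n$. For an $n\times r$ sign matrix $\Omega$, put

$$
z_k=h_k+\tau_k\Omega_{\cdot k},\qquad\tau_k=c_1\min\left\{1,\frac{\sqrt\Delta}{\mu_k},\frac{\sqrt{wn}}{s_k}\right\}\qquad(k\le r),
$$

where $1/0=\infty$, and put $z_k=h_k$ for $r<k<d$. All entries satisfy $|z_{ik}|\le2$. Define $X=F\Theta$, where

$$
F=(\mathbf 1,z_1,\ldots,z_{d-1}),\qquad\Theta=n^{-1/2}\operatorname{diag}\left(\sqrt{\Delta/2},2\sqrt{\mu_1},\ldots,2\sqrt{\mu_{d-1}}\right).
$$

By (3.1), for every $\Omega$,

$$
\Pi_{ij}=\frac\Delta{2n}+\frac4n\sum_{k<d}\mu_kz_{ik}z_{jk}\in\left[\frac\Delta{4n},\frac{3\Delta}{4n}\right].\tag{S.13}
$$

Choose $V\in\mathbb R^{m\times r}$ for $(s_1,\ldots,s_r)$ by (S.10). Let $\Lambda\in\mathbb R^{d\times m}$ have row $k+1$ equal to $c_1n^{-1/2}s_kV_{\cdot k}^{\mathrm T}$ for $1\le k\le r$, and zeros elsewhere. Take $\beta_0=\Theta^{-1}\Lambda$ and $B_0=0$. Then

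$$
A_\Omega=F\Lambda=\frac{c_1}{\sqrt n}\sum_{k\le r}s_kz_kV_{\cdot k}^{\mathrm T},\qquad\|A_\Omega\|_{\max}\le2\sqrt2\,c_1a\le a.
$$

For good $\Omega$, the singular values of $F$ lie in $[\sqrt n/2,3\sqrt n/2]$. Hence $\sigma_d(\Pi)\ge\min_k\mu_k$ and $\sigma_k(A_\Omega)\le s_k$. Also,

$$
\Gamma_0=F(F^{\mathrm T}F)^{-1}\Theta^{-2}\Lambda.
$$

The matrix $\Theta^{-2}\Lambda$ has singular values $c_1\sqrt n\,\gamma_k/4$ for $k\le r$, and zero afterward. Thus $\sigma_k(\Gamma_0)\le\gamma_k$, and good sign matrices give members of $\mathcal P$.

Changing $\Omega_{ik}$ affects only edges at vertex $i$, and changes each edge probability by at most $16\mu_k\tau_k/n$. The divergence between Bernoulli laws with means $p,p'$ is at most $(p-p')^2/\{p'(1-p')\}$. By (S.13), the denominator is at least $\Delta/(16n)$. The total divergence from the network and the ratings is therefore at most

$$
\frac{4096\,\mu_k^2\tau_k^2}\Delta+\frac{2c_1^2s_k^2\tau_k^2}{nw}\le4096c_1^2+2c_1^4\le\frac12.
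$$

The coefficients of the signs in $A_\Omega$ are orthogonal, and their squared norms sum to $c_1^2\sum_{k\le r}s_k^2\tau_k^2$. By (S.9) and monotonicity of $s$ and $\gamma$, the minimax risk is at least

$$
c\sum_k\min\{s_k^2,\Delta\gamma_k^2,wn\}.\tag{S.14}
$$

*Step 5: Combining the bounds.* For every $k$,

$$
\min\{s_k^2,\ w(m+d)+\Delta\gamma_k^2,\ w(m+n)\}\le\min\{s_k^2,w(m+d)\}+\min\{s_k^2,\Delta\gamma_k^2,wn\}.
$$

Averaging (S.11), (S.12), and (S.14) gives the lower bound $c\Psi_d$ with $w$ in place of $v$. This is at least $c(w/v)\Psi_d$, and $w/v=\{\sigma/(\sigma+a)\}^2$.

If $M$ is not used, omit $\sqrt\Delta/\mu_k$ from the definition of $\tau_k$. Then (S.14) becomes $c\sum_k\min\{s_k^2,wn\}$. Together with (S.11) and (S.12), this proves the last assertion. $\blacksquare$

## References

Agarwal, A., Choi, J. and Yuan, M. (2026). Flexible matrix estimation with side information. *arXiv:2603.24833*.

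Allen-Zhu, Z., Liao, Z. and Orecchia, L. (2015). Spectral sparsification and regret minimization beyond matrix multiplicative updates. In *Proceedings of the 47th ACM Symposium on Theory of Computing*.

Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM Journal on Computing* **41**, 1704-1721.

Chiang, K.-Y., Hsieh, C.-J. and Dhillon, I. S. (2015). Matrix completion with noisy side information. In *Advances in Neural Information Processing Systems*, 3447-3455.

Feige, U. and Ofek, E. (2005). Spectral techniques applied to sparse random graphs. *Random Structures & Algorithms* **27**, 251-275.

Klopp, O. (2014). Noisy low-rank matrix completion with general sampling distribution. *Bernoulli* **20**, 282-303.

Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *The Annals of Statistics* **39**, 2302-2329.

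Le, C. M., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. *Random Structures & Algorithms* **51**, 538-561.

Ledent, A., Alves, R. and Kloft, M. (2021). Orthogonal inductive matrix completion. *IEEE Transactions on Neural Networks and Learning Systems*.

Lee, M. J. and Xie, F. (2026). Estimating contextual networks via Fisher-scoring surrogate likelihood. *arXiv:2611.26886*.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. In *Conference on Learning Theory*.

Liu, D. and Weng, H. (2024). Sharp bounds for multiple models in matrix completion. *arXiv:2411.13199*.

Mao, X., Chen, S. X. and Wong, R. K. (2019). Matrix completion with covariate information. *Journal of the American Statistical Association* **114**, 198-210.

Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research* **4**, 839-860.

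Negahban, S. and Wainwright, M. J. (2012). Restricted strong convexity and weighted matrix completion: optimal bounds with noise. *Journal of Machine Learning Research* **13**, 1665-1697.

Rao, N., Yu, H.-F., Ravikumar, P. and Dhillon, I. S. (2015). Collaborative filtering with graph information: consistency and scalable methods. In *Advances in Neural Information Processing Systems*.

Rebrova, E. and Vershynin, R. (2018). Norms of random matrices: local and global problems. *Advances in Mathematics* **324**, 40-83.

Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *The Annals of Probability* **41**, 3081-3111.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, J., Shen, H. and Jiang, F. (2023). Robust recommendation via social network enhanced matrix completion. *Statistica Sinica*, doi:10.5705/ss.202020.0243.

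Yang, Y. and Ma, C. (2026). Sample-efficient inductive matrix completion with noise and inexact side-information. *arXiv:2605.17189*.

Yu, X., Li, T., Ying, N. and Jing, B.-Y. (2022). Collaborative filtering with awareness of social networks. *Journal of Business & Economic Statistics* **40**.

Zhang, Q., Suh, G., Suh, C. and Tan, V. Y. F. (2020). MC2G: an efficient algorithm for matrix completion with social and item similarity graphs. *arXiv:2006.04373*.
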